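# Exponential DNN Expression of Holomorphic Maps with Inexact Activations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deep neural networks whose affine maps and linear nodes are exact, while every evaluation of a saturating activation (tanh, logistic, clipped ReLU) carries an error of fixed size $\eta$. For holomorphic maps $u:[-1,1]^d\to\mathbb R$ we determine the best exponent of expression in terms of the network size $N$. It is
$$\gamma=\min\Big\{\frac12,\ \frac{3}{2d+2}\Big\}.$$
If $\eta$ is below a constant depending only on the activation, the uniform error $O(\exp(-b(N/\log^2N)^\gamma))$ is attained for all choices of the activation errors. Conversely, for every $\eta\in(0,1]$ and every Bernstein polyellipse, some map holomorphic there has error at least $\exp(-b'(N\log N)^\gamma)$ for all large $N$. This holds for arbitrary weights and depth, even if the activation errors are independent and uniformly distributed and accuracy is only required with probability $3/4$ at each input. In the same setting, every non-affine $C^2$ function needs at least of order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$ nonlinear nodes for accuracy $\varepsilon$. We also treat Gevrey classes, and show that for small $\eta$ the shattering capacity of these networks is $N^{3/2}$ up to logarithmic factors.

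**Keywords** Deep neural networks · Exponential convergence · Lower bounds · Inexact activations · Gevrey regularity

## 1 Introduction

Deep neural networks (DNNs) express holomorphic maps at exponential rates. For $u:[-1,1]^d\to\mathbb R$ with a holomorphic extension to a Bernstein polyellipse, Opschoor, Schwab and Zech [16] constructed ReLU networks of size $N$ and error $O(\exp(-bN^{1/(d+1)}))$. For rectified power units they obtained $O(\exp(-bN^{1/d}))$, and they explained how this bound passes to tanh and other smooth activations [16, Remark 2.15 and Sect. 4].

That passage uses difference quotients of the activation. Like the sawtooth construction for the ReLU, it requires the activation to be evaluated more and more precisely as the target error decreases. This fails if the nonlinearity is read from a fixed table, is rounded, or is realized by an analog device.

We ask how far these expression rates can be retained or improved when the precision of the activation is *fixed*. Exponential convergence turns out to survive, and its optimal exponent can be identified with no restriction on the weights.

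### 1.1 Previous Results on Expression Rates and on Noise

Exponential rates for analytic functions were proved in [15] for smooth activations and in [6] for the ReLU. Later work treats tanh networks [5], definable nonlinearities [11], and prescribed width and depth [12]. For ReLU networks of width $W$ and depth $L$, the paper [12] also gives a lower bound of order $W^{-2L}$, whose exponent does not involve $d$. General transfer theorems between activations are in [23]. All these results assume exact activations.

Networks with exact sigmoidal activations can have VC dimension of order $N^2$ [10]. Noise is known to limit capacity when it acts on all signals passed between layers [14, 18]. In our model, exact linear nodes bypass the noise. It is closer to the model of Daubechies, DeVore, Güntürk and Vaishampayan [4], who encode a real number with exponential accuracy using imperfect comparators and exact linear operations. We know of no earlier determination of expression rates or capacity for DNNs in such a model.

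### 1.2 Contributions

Let the activation be saturating in the sense of Assumption 2.1. For Gevrey regularity of order $\delta\ge1$, where $\delta=1$ is the holomorphic case, set
$$\gamma=\gamma(d,\delta):=\min\Big\{\frac12,\ \frac3{2(d\delta+1)}\Big\}.\tag{1.1}$$
Theorem 3.1 attains the exponent $\gamma$, up to logarithms, under worst-case activation errors of small fixed size. Theorem 3.5 shows that it cannot be improved, even under independent uniform errors. For holomorphic maps the exponents compare as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| exact ReLU, upper bound of [16] | $1/2$ | $1/3$ | $1/(d+1)$ |
| exact tanh, upper bound of [16] | $1$ | $1/2$ | $1/d$ |
| inexact saturating activation, optimal | $1/2$ | $1/2$ | $3/(2d+2)$ |

Thus the tanh rate of [16] is impossible with inexact activations for $d=1$, and is exceeded in spite of them for $d\ge3$. Our bounds are in the uniform norm, since the activation errors need not have derivatives.

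The main new tool is a volume-preserving coupling between the random states of two networks (Lemma 3.2). It gives a capacity bound of order $N^{3/2}\sqrt{\log N}$ (Theorem 3.4). It also gives a nearly quadratic lower bound for each non-affine $C^2$ function (Theorem 3.3), which for the product of two numbers is sharp up to a factor $\log\log(1/\varepsilon)$.

### 1.3 Outline

Section 2 defines the model and constructs networks for piecewise polynomials. Section 3 proves the upper and lower bounds. Section 4 discusses related techniques and further consequences.

### 1.4 Notation

We write $I=[-1,1]^d$ and $\sigma(t)=\max\{0,t\}$. The letters $b,c,C$ denote positive constants independent of the asymptotic parameters; $b,c$ also serve as summation indices in Sect. 2.3. For $\rho\in(1,\infty)^d$, the polyellipse $\mathcal E_\rho$ is the product of the sets $\{(z+z^{-1})/2:1\le|z|<\rho_j\}$. The class $\mathcal G^\delta(C_0,A)$ consists of all $u\in C^\infty(I)$ with
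$$\|\partial^\nu u\|_{L^\infty(I)}\le C_0A^{|\nu|}(\nu!)^\delta\qquad\text{for all }\nu\in\mathbb N_0^d.$$
By Cauchy's estimates, a map that extends holomorphically to $\mathcal E_\rho$ belongs to some $\mathcal G^1(C_0,A)$.

## 2 Deep Neural Networks with Inexact Activations

### 2.1 Architecture and Error Model

**Assumption 2.1** Throughout, $\varphi:\mathbb R\to[-1,1]$ is nonconstant, and for some $K>0$
$$|\varphi(s)-\varphi(t)|\le K|\arctan s-\arctan t|\qquad\text{for all }s,t\in\mathbb R.$$

Examples are tanh, the logistic function and the clipped ReLU $\min\{1,\sigma(t)\}$.

A *network* $\Phi$ is a directed acyclic graph with $d$ inputs and one output. Every non-input node forms an affine combination of its predecessors, called its argument. A *linear node* returns its argument, and the output node is linear. The remaining nodes are *$\varphi$-nodes*. The $i$th of them returns
$$\varphi(\text{argument})+\xi_i,\qquad|\xi_i|\le\eta,$$
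where $\eta\in(0,1]$ is fixed. The output is denoted by $\Phi(x;\xi)$.

The *size* is the number of nonzero weights and biases, including those of linear nodes. We discard hidden nodes without outgoing weights, so the number of hidden nodes is at most the size. Our lower bounds hold for all graphs. Our constructions only connect consecutive layers.

We say that $\Phi$ expresses $u$ with accuracy $\varepsilon$

* *under worst-case errors*, if $|\Phi(x;\xi)-u(x)|\le\varepsilon$ for all $x$ in the domain of $u$ and all $\xi$;
* *under random errors*, if for each such $x$ this inequality holds with probability at least $3/4$ when the $\xi_i$ are independent and uniform on $[-\eta,\eta]$.

The infima of $\varepsilon$ over networks of size at most $N$ are $E_N^{\rm wor}(u)$ and $E_N^{\rm ran}(u)$. Clearly $E_N^{\rm ran}(u)\le E_N^{\rm wor}(u)$.

### 2.2 DNN Calculus

#### 2.2.1 Rectification by Feedback

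Inexact nodes can emulate a ReLU by repeatedly amplifying and correcting the residual.

**Proposition 2.2** There are $\eta_0\in(0,1]$ and $C>0$, depending only on $\varphi$, such that for $\eta\le\eta_0$ and $n\in\mathbb N$ a network of depth $2n$ and width at most $C$ expresses $\sigma$ on $[-1,1]$ with accuracy $2^{-n}$ under worst-case errors.

**Proof** **Step 1.** Let $\chi(t)=\max\{-2,\min\{t,2\}\}$. Let $\lambda:\mathbb R\to[0,1]$ be continuous, equal to $0$ for $|t|\le5/4$ and to $1$ for $|t|\ge3/2$. Define the continuous functions
$$F(t,v)=(1-\lambda(t))\chi(v)+2\lambda(t)\operatorname{sign}t,$$
$$H(t,v,w)=(1-\lambda(t))\max\{v,w\}+\lambda(t)\big(v\mathbf 1_{t>0}+w\mathbf 1_{t<0}\big).$$

For a bounded, nonconstant, continuous activation, networks with one hidden layer are dense in the continuous functions on any compact set [8]. Hence, for small $\eta$, such a network $\tilde S$ expresses the identity on $[-4,4]$ with accuracy $1/8$ under worst-case errors. Its output is bounded by a constant $K_0$ on all of $\mathbb R$.

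In the same way we obtain $\tilde F,\tilde H$ expressing $F,H$ with accuracy $1/8$ for $|t|\le3$ and $|v|,|w|\le K_0$. These three networks determine $\eta_0$.

**Step 2.** Put $y_0=0$, $t_0=x$, and
$$v_k=2^k(x-y_k),\qquad w_k=-2^ky_k,$$
$$t_{k+1}=\tilde F\big(t_k,\tilde S(2^{k+1}x)\big),\qquad y_{k+1}=y_k+2^{-k}\tilde H\big(t_k,\tilde S(v_k),\tilde S(w_k)\big).$$
Each round takes two layers of bounded width, with linear nodes carrying $x,t_k,y_k$. We show by induction that
$$|t_k-\chi(2^kx)|\le1/4,\qquad|y_k-\sigma(x)|\le2^{-k}.$$
This is clear for $k=0$. Assume it for $k$. The scaled residual $e=2^k(\sigma(x)-y_k)=\max\{v_k,w_k\}$ lies in $[-1,1]$.

If $\lambda(t_k)<1$, then $|2^kx|<2$ and $|v_k|,|w_k|\le3$. All three copies of $\tilde S$ are then accurate to $1/8$.

If $\lambda(t_k)>0$, then $|2^kx|>1$ and $x$ has the sign of $t_k$. So $\chi(2^{k+1}x)=2\operatorname{sign}t_k$. Moreover, the one of $v_k,w_k$ selected by the second term of $H$ equals $e$, and $\tilde S$ is accurate on it.

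Taking convex combinations, $t_{k+1}$ is within $1/4$ of $\chi(2^{k+1}x)$, and the output of $\tilde H$ is within $1/4$ of $e$. This completes the induction. □

#### 2.2.2 Emulation of ReLU Networks

By a *ReLU NN* we mean an ordinary layered network with exact activation $\sigma$. For its affine maps $x\mapsto A_\ell x+b_\ell$, let $\lambda_\ell$ be the maximum of $2$ and the absolute row sums of $(A_\ell\,|\,b_\ell)$. Define
$$\operatorname{cost}(\Psi):=\#\{\text{hidden nodes of }\Psi\}+\sum_\ell\log_2\lambda_\ell .$$
The cost is subadditive under composition, where adjacent affine maps are merged, and under parallelization of NNs of equal depth. Carrying a number through a layer as $\sigma(t)-\sigma(-t)$ costs $O(1)$. Note that the cost does not count weights.

**Proposition 2.3** Let $\eta\le\eta_0$, and let $\Psi:I\to\mathbb R$ be a ReLU NN of cost at most $B\in\mathbb N$. Then a network of size at most $C(\varphi,d)B^2$ expresses $\Psi$ with accuracy $2^{-B}$ under worst-case errors.

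**Proof** The arguments in layer $\ell$ of $\Psi$ are bounded by $\lambda_1\cdots\lambda_\ell\le2^B$. Replace each ReLU by the network of Proposition 2.2 with $n=3B+1$, rescaled to $[-2^{B+1},2^{B+1}]$, with one linear node at each end. Each replacement has size $O(B)$ and error at most $2^{-2B}$. The $O(B^2)$ weights of $\Psi$ are used once each, which proves the size bound.

As long as the arguments stay in range, their errors satisfy $e_1=0$ and $e_{\ell+1}\le\lambda_{\ell+1}(e_\ell+2^{-2B})$. Since $\lambda_\ell\ge2$, induction gives $e_\ell\le2^{-2B}\lambda_1\cdots\lambda_\ell\sum_{1\le j<\ell}2^{-j}\le2^{-B}$. In particular, the arguments do stay in range. □

### 2.3 DNN Approximation of Piecewise Polynomials

#### 2.3.1 Sweeps

Fix $J\in\mathbb N$. For $t\in[-1,1]$ define
$$t_0=t,\qquad t_j=2|t_{j-1}|-1,\qquad s_j(t)=\operatorname{sign}t_{j-1},$$
so that $t_{j-1}=s_j(1+t_j)/2$. We call $t$ *admissible* if $|t_{j-1}|\ge4^{-J}$ for $1\le j\le J$. A point of $I$ is admissible if all its coordinates are.

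A *sweep* is a row vector of the form
$$p(t)=A_JD_JA_{J-1}\cdots D_1A_0.$$
Here the $A_j$ are constant integer matrices, and $D_j$ is diagonal, with $s_j(t)$ in prescribed positions and $1$ in the others. Write $|A|$ for the sum of the moduli of the entries of $A$. The *length* of the sweep is
$$\sum_{j=0}^J\big(\operatorname{rows}(A_j)+\operatorname{columns}(A_j)+\log_2(2+|A_j|)\big).$$
A sweep of length at most $w$ has $J\le w$. It has at most $w$ entries, all integers of modulus at most $2^w$. It is *scalar* if it has one entry.

**Lemma 2.4** For a sweep $p$ of length at most $w$, there are ReLU NNs of cost $O(w)$, with depths depending only on $J$, which for admissible $t$ realize
$$(t,v)\mapsto p(t)v\quad(|v|_\infty\le1),\qquad\qquad(t,v)\mapsto p(t)^\top v\quad(v\in[-1,1]).$$

**Proof** For $|v|\le|T|$ we have
$$v\operatorname{sign}T=\tfrac12\big(|T+v|-|T-v|\big).\tag{2.1}$$
Put $\Lambda=2^w4^J$. Carry the constant $\Lambda$ in a node, and update $T_j=\Lambda t_j$ by $T_j=2|T_{j-1}|-\Lambda$. All intermediate vectors have entries bounded by $2^w\le|T_{j-1}|$. So layer $j$ can apply $D_j$ by (2.1), with at most four nodes per entry. The following affine map has row sums $O(1+|A_j|)$, and $\Lambda$ enters only the first affine map. This gives the first NN.

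The transpose needs the signs in reverse order. Using (2.1), first compute $y_0=0$ and $y_j=s_j(1+y_{j-1})/2$ for $j\le J$, at cost $O(J)$. Then $2^{-j}\le|y_j|\le1-2^{-j}$ and $2|y_j|-1=y_{j-1}$ for $j\ge1$. Hence $y_J$ is admissible and has signs $s_J,\dots,s_1$. Now apply the first construction to the transposed matrices and the point $y_J$. □

**Lemma 2.5** Let $n\ge2$, $L\in\mathbb N$ and $J=L+3n$. There are $D\in\mathbb N$ and a sweep $2^D(\mu_0,\dots,\mu_{n-1})$, with $D$ and the length both $O(n(L+\log n))$, such that
$$|\mu_k(t)-t_L^k|\le3n4^{-n}\qquad(0\le k<n,\ t\text{ admissible}).$$

**Proof** Let $m_0=n$ and $m_j=\lceil3n/j\rceil$ for $1\le j\le3n$. Start with $P_0(y)=y^k$. Obtain $P_j$ from $P_{j-1}(s_{L+j}(1+y)/2)$ by deleting all terms of degree at least $m_j$. Since $m_{3n}=1$, the polynomial $P_{3n}$ is a constant, which we call $\mu_k(t)$.

Consider the norms $\|\sum a_ly^l\|_j=\sum|a_l|(2^j+1)^l$. The $j$th substitution has norm at most one from $\|\cdot\|_{j-1}$ to $\|\cdot\|_j$, and $\|P_0\|_0\le2^n$. On $[-1,1]$, the terms deleted at step $j$ are therefore bounded by $2^{n-jm_j}\le4^{-n}$. Summing over $j$ gives the error bound.

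On coefficient vectors, step $j$ multiplies the odd coefficients by $s_{L+j}$ and then applies the matrix $(2^{-i}\binom il)_{l<m_j,\,i<m_{j-1}}$. After multiplication by $2^{m_{j-1}}$, this is an integer matrix $A$ with $|A|\le4^{m_{j-1}}$. Use identity matrices for the first $L$ steps. The claim follows from $\sum_jm_j=O(n\log n)$. □

Each entry of a sweep is a scalar sweep of no greater length. Any product of distinct signs $s_j(t)$ is a scalar sweep of length $O(J)$.

#### 2.3.2 Packing of Coefficients

**Proposition 2.6** Let $G,w\in\mathbb N$ with $G\le2^w$. Let $p,q$ be sweeps, and let $f_a,g_a,h_a$, $0\le a<G$, be products of $2d$ scalar sweeps. Assume that each of these sweeps depends on one coordinate of $x$ and has length at most $w$. For integers $C_{abcij}$ of modulus at most $2^w$, there is a ReLU NN of cost at most $C(d)Gw$ that equals
$$\sum_{a,b,c,i,j}C_{abcij}\,f_a\,g_b\,h_c\,p_i\,q_j\tag{2.2}$$
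at all admissible $x\in I$.

**Proof** Put $s=(4d+7)w+3$. The integers $S_c=\sum_{a,b,i,j}C_{abcij}f_ag_bp_iq_j$ satisfy $|S_c|<2^{s-2}$.

**Step 1.** We compute $Z=\sum_c2^{sc}S_c$. Call $G$ parallel NNs from Lemma 2.4 a bank. Starting from the constant $1$, a succession of $2d+1$ banks produces all numbers $f_ap_i$. One affine map then gives
$$W_{bj}=\sum_{a,i}\Big(\sum_c2^{sc}C_{abcij}\Big)f_ap_i .$$
Another $2d+1$ banks and a summation give $Z=\sum_bg_b\sum_jq_jW_{bj}$.

Before each bank we divide the data by a common factor $2^{O(Gw)}$ so that Lemma 2.4 applies, and afterwards we undo the scaling. There are $O(d)$ banks and affine maps, each of cost $O(Gw)$.

**Step 2.** We recover the $S_c$ one at a time. Set $F_{-1}=0$ and
$$F_c=\sum_{c'\le c}(S_{c'}+2^{s-2})\,2^{s(c'-c-1)}\in[0,1/2).$$
Then $F_{G-1}$ is an affine function of $Z$, and
$$2^sF_c=S_c+2^{s-2}+F_{c-1}.\tag{2.3}$$
Hence $F_{c-1}=\operatorname{dist}(2^sF_c,\mathbb Z)$. It is obtained from $F_c$ by $s$ applications of $t\mapsto\frac12-|2t-\frac12|$.

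For $c=G-1,\dots,0$, compute $F_{c-1}$ in this way and read off $S_c$ from (2.3). Multiply it by $h_c$ using Lemma 2.4, with scaling factors $2^{O(w)}$, and add the result to a running sum. Only $O(d)$ numbers are carried along, so each of the $G$ rounds costs $O(w)$. □

#### 2.3.3 Piecewise Polynomials

**Proposition 2.7** Let $\eta\le\eta_0$. Let $n=m^3\ge d$, where $m\ge2$ is a power of two, and let $L\in3\mathbb N$, with $2^L\ge n$ if $d=1$. Partition $I$ into $2^{dL}$ cubes $x_Q+2^{-L}I$. Let $u:I\to\mathbb R$ be $C_0$-Lipschitz. Suppose that on each cube, $u$ is within $e$ of a polynomial in $2^L(x-x_Q)$ with coordinate degrees less than $n$ and coefficients bounded by $C_0$.

Then, with $C=C(\varphi,d,C_0)$, a network of size at most
$$C\,(2^{dL}n^{d+1})^{2/3}(L+\log n)^2\tag{2.4}$$
expresses $u$ with accuracy $e+C2^{-n}$ under worst-case errors.

**Proof** **Step 1.** Take $J=L+3n$ and let $x$ be admissible. The $dL$ signs $s_j(x_i)$, $j\le L$, determine the cube containing $x$. Up to these signs, its local coordinates are $y_i=(x_i)_L$.

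Round the coefficients of the polynomials to $4^{-n}\mathbb Z$. Regard each coefficient as a function of the $dL$ signs and expand it in products of distinct signs. The resulting Walsh coefficients are bounded by $C_0+1$ and lie in $4^{-n}2^{-dL}\mathbb Z$.

Suppose $d\ge2$. For $i\ge3$ write $\nu_i=a_i+mb_i+m^2c_i$ with digits in $\{0,\dots,m-1\}$, and replace $y^\nu$ by
$$\mu_{\nu_1}(x_1)\,\mu_{\nu_2}(x_2)\prod_{i\ge3}\mu_{a_i}(x_i)\,\mu_{mb_i}(x_i)\,\mu_{m^2c_i}(x_i).$$
Rounding and replacement together cause an error of at most $Cn^{d+1}4^{-n}\le C2^{-n}$.

Divide the $dL$ signs into three equal groups. Let the index $a$ consist of $(a_3,\dots,a_d)$ and a subset of the first group, and define $b,c$ likewise. Up to a factor $2^{-O(w)}$, our approximation has the form (2.2), where $p,q$ are the sweeps of Lemma 2.5 in $x_1,x_2$, and
$$G=2^{dL/3}m^{d-2},\qquad w=O(n(L+\log n)).\tag{2.5}$$

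For $d=1$, replace $y^\nu$ by $\mu_\nu(x)$, and let $q$ list the $n$ products of distinct signs among the first $\log_2n$. This is a sweep of length $O(n+J)$, since step $j$ halves the dimension by $(v,v')\mapsto v+s_jv'$. Divide the remaining $L-\log_2n$ signs into three equal groups. Then (2.5) holds again.

In both cases, Proposition 2.6 gives a ReLU NN $\Psi_0$ of cost $O(Gw)$ that is within $e+C2^{-n}$ of $u$ at admissible points.

**Step 2.** Let $h=2^{1-J}$. For $j\le J$ we have $|t_{j-1}|\ge\operatorname{dist}(t,h\mathbb Z)$. So $t$ is admissible whenever this distance is at least $h/(4d+2)$. Consider the points
$$x^{(k)}=(1-h)x+\frac{kh}{2d+1}(1,\dots,1)\in I,\qquad k=0,\dots,2d.$$
Each coordinate is inadmissible for at most one $k$, so at least $d+1$ of these points are admissible. Since $|x^{(k)}-x|_\infty\le2h$, the median of the values $\Psi_0(x^{(k)})$ is within $e+C2^{-n}$ of $u(x)$ for every $x\in I$.

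The median is a fixed composition of maxima and minima, so the cost remains $O(Gw)$. Proposition 2.3 with $n\le B=O(Gw)$ gives (2.4), because $(Gn)^3=2^{dL}n^{d+1}$. □

## 3 Exponential Expression Rate Bounds

### 3.1 Upper Bound

**Theorem 3.1** Let $\eta\le\eta_0(\varphi)$, $\delta\ge1$ and $u\in\mathcal G^\delta(C_0,A)$. With $\gamma$ as in (1.1), there are $b,C>0$, depending only on $\varphi,d,\delta,C_0,A$, such that
$$E_N^{\rm wor}(u)\le C\exp\big(-b(N/\log^2N)^\gamma\big)\qquad(N\ge2).$$
In particular, this holds with $\delta=1$ if $u$ extends holomorphically to some $\mathcal E_\rho$.

**Proof** Let $n$ be a large power of $8$. Take the least $L\in3\mathbb N$ with $2^L\ge4An^{\delta-1}$ and, if $d=1$, also $2^L\ge n$. For $|\nu|\le n$ we have $\nu!\le n^{|\nu|}$, and hence
$$2^{-L|\nu|}\|\partial^\nu u\|_{L^\infty(I)}/\nu!\le C_0\big(A2^{-L}n^{\delta-1}\big)^{|\nu|}\le C_04^{-|\nu|}.$$
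So the local Taylor polynomials of total degree $n-1$ have bounded coefficients and error $e\le C_0(n+1)^d4^{-n}$.

We have $L=O(\log n)$ and $2^{dL}n^{d+1}\le Cn^{1+\max\{2,d\delta\}}$. Proposition 2.7 gives accuracy $C2^{-n}$ at size $Cn^{1/\gamma}\log^2n$. Choose the largest $n$ for which this size is at most $N$. Small $N$ are covered by the zero network after enlarging $C$. □

### 3.2 Coupling of Random Network States

Fix the input of a network, number its $\varphi$-nodes in the order of evaluation, and call their outputs $z_1,\dots,z_U$. Eliminating the linear nodes yields affine functions $\ell_0,\dots,\ell_U$ on $\mathbb R^U$. Here $\ell_0$ is the output, and for $i\ge1$ the argument $\ell_i$ of node $i$ depends only on $z_1,\dots,z_{i-1}$. We call such a list a *system*. Adding unused nodes, we may increase $U$ and assume $U\ge2$.

Under random errors, the state $z$ is uniformly distributed on
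$$R=\{z:\ |z_i-\varphi(\ell_i(z))|\le\eta\text{ for }1\le i\le U\}\subset[-2,2]^U.$$
By Fubini's theorem, $R$ has volume $(2\eta)^U$, whatever the weights are. We use this to show that a typical state lies very close to only a few independent hyperplanes $\{\ell_i=0\}$. For a large constant $C_*=C_*(\eta,K)$, put
$$r=\big\lceil C_*\sqrt{U/\log U}\,\big\rceil,\qquad\tau=(U+1)^{-r-1}.\tag{3.1}$$
Then $\log(1/\tau)=O(\sqrt{U\log U})$.

A *chart* is a system of affine coordinates $y=(y_1,\dots,y_U)$ on $\mathbb R^U$. Its *cell* is $\{|y|_\infty\le1\}$. We build a tree of charts with levels $0,\dots,r$ and root $y=z/2$. In a given chart write
$$\ell_i=a_{i0}+\sum_{j=1}^Ua_{ij}y_j\qquad(0\le i\le U).$$
For nonconstant $\ell_i$, the *pivot* $j(i)$ is the least $j\ge1$ maximizing $|a_{ij}|$, and we set $\hat\ell_i=\ell_i/a_{i,j(i)}$. The $i$th child of the chart replaces the coordinate $y_{j(i)}$ by $\hat\ell_i/\tau$. This change has determinant $1/\tau$. Thus level $s$ has at most $(U+1)^s$ charts, and each of their cells has volume exactly $4^U\tau^s$.

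Let $1/\zeta\in\mathbb N$. Two systems are *$\zeta$-similar* if, in corresponding charts of levels less than $r$, they give the same signs in $\{-1,0,1\}$ to all numbers
$$A-tB,\qquad A,B\in\{1,a_{i0},\dots,a_{iU}\},\quad0\le i\le U,\quad t\in\zeta\mathbb Z\cap[-1/\zeta,1/\zeta].\tag{3.2}$$
The values $t=0,\pm1$ determine which $\ell_i$ are constant and all pivots. So corresponding charts are well defined by induction on the level. For $B\ne0$, corresponding ratios $A/B$ either differ by at most $\zeta$, or both exceed $1/\zeta$ in modulus. Primes will refer to the second system.

**Lemma 3.2** For $C_*$ large enough, every system admits disjoint measurable sets $R_c\subset R$, indexed by the charts $c$ of level less than $r$, with the following properties.

(i) $R_c$ lies in the cell of $c$, and $\mathbb P(\bigcup_cR_c)\ge7/8$.

(ii) Let a second system be $\zeta$-similar to the first, with $\zeta\le\tau^4$. Choose any vectors $v_c$ with $|v_c|_\infty\le\zeta$, and define $T$ by
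$$y_c'(Tz)=y_c(z)+v_c\qquad(z\in R_c).$$
Then $T:\bigcup_cR_c\to R'$ is injective and volume preserving, and
$$|\arctan\ell_i'(Tz)-\arctan\ell_i(z)|\le\zeta/\tau^2\qquad(0\le i\le U).\tag{3.3}$$

**Proof** **Step 1.** We construct the sets $R_c$. Given thresholds $\vartheta_0,\dots,\vartheta_{r-1}\in[\tau/2,\tau]$, a point $z$ descends the tree as follows. At level $s<r$, it moves to the child with the least $i$ for which $|\hat\ell_i(z)|<\vartheta_s$. If there is no such $i$, it stops. A point of $R$ lies in the cell of every chart that it visits.

We remove three sets from $R$.

* The points that reach level $r$. Their probability is at most $((U+1)\tau)^r(2/\eta)^U=(U+1)^{-r^2}(2/\eta)^U$.
* The points with $|z_i-\varphi(\ell_i(z))|>\eta-\tau$ for some $i\ge1$. Their probability is at most $U\tau/\eta$.
* The points with $\big||\hat\ell_i(z)|-\vartheta_s\big|\le\tau^2$ for some $i$ in a visited chart of some level $s<r$.

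To bound the third set, choose the thresholds independently and uniformly. For fixed $z$, the chart at level $s$ is determined by the earlier thresholds. So the expected probability of the third set is at most $4r(U+1)\tau$. Fix thresholds that attain this bound.

For large $C_*$, each of the three bounds is at most $1/24$, uniformly in $U\ge2$. Let $R_c$ consist of the remaining points that stop at $c$. This proves (i).

**Step 2.** Let $z\in R_c$, where $c$ has level $s$, and put $z'=Tz$. We show that $z'$ stops at the chart corresponding to $c$ when it descends the second tree with the same thresholds.

Let $e_q$ be the maximum-norm distance between the coordinates of $z$ and of $z'$ in the respective ancestors of level $q$. Then $e_s\le\zeta$. If level $q+1$ is reached through $\ell_i$ with pivot $j$, the replaced coordinate is recovered from the child's coordinates $\tilde y$ by
$$y_j=\tau\tilde y_j-\frac{a_{i0}}{a_{ij}}-\sum_{l\ne0,j}\frac{a_{il}}{a_{ij}}\tilde y_l .\tag{3.4}$$
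The ratios in the sum have modulus at most one. Also $|a_{i0}/a_{ij}|\le U+1$, because $z$ lies in both cells. By similarity, $e_q\le U(e_{q+1}+\zeta)$, so that
$$e_q\le(2U)^{r-1}\zeta\qquad(0\le q\le s).\tag{3.5}$$

Now consider any $\hat\ell_i$ in the ancestor of level $q\le s$. If its constant term exceeds $1/\zeta$ in modulus, then $|\hat\ell_i(z)|$ and $|\hat\ell_i'(z')|$ both exceed $1/\zeta-2U>1$. Otherwise,
$$|\hat\ell_i'(z')-\hat\ell_i(z)|\le\zeta+U(e_q+\zeta)\le(3U)^r\zeta\le\zeta/\tau^2\le\tau^2 .$$
By the third removal in Step 1, every threshold test has the same outcome for $z$ and $z'$.

It follows that the images $T(R_c)$ are disjoint. On each $R_c$, the map $T$ is affine with determinant $\pm1$, since corresponding cells have equal volume. So $T$ is injective and volume preserving.

**Step 3.** We prove (3.3), working in the chart $c$. Let $h=\max\{1,|a_{i0}|,\dots,|a_{iU}|\}$ and $g=\max_{j\ge1}|a_{ij}|$. Consider the planar vectors
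$$V=(1,\ell_i(z))/h,\qquad V'=(1,\ell'_i(z'))/h'.$$
Similarity gives $|V-V'|\le(2U+2)\zeta$.

We claim that $|V|\ge\tau/(4U)$. This is clear if $h=1$. If $g\ge h/(2U)$, it follows from $|\ell_i(z)|\ge g\tau/2$, which holds because $z$ stops at $c$. In the remaining case, $h=|a_{i0}|$ and $|\ell_i(z)|\ge h-Ug\ge h/2$.

The left side of (3.3) is the angle between $V$ and $V'$. For large $C_*$, it is therefore at most
$$2|V-V'|/|V|\le16U(U+1)\zeta/\tau\le\zeta/\tau^2.$$

**Step 4.** By (3.5), $|z'-z|_\infty=2e_0\le\zeta/\tau^2$. Assumption 2.1, (3.3) and the second removal give
$$|z_i'-\varphi(\ell_i'(z'))|\le\eta-\tau+(1+K)\tau^2\le\eta$$
for large $C_*$. Hence $z'\in R'$. □

### 3.3 Lower Bounds

We first couple a network with itself.

**Theorem 3.3** Let $\eta\in(0,1]$, and let $u\in C^2(I)$ be non-affine. There are $b=b(\eta,K)>0$ and $c=c(u)>0$ such that the following holds. If a network with at most $U$ $\varphi$-nodes, $U\ge2$, expresses $u$ with accuracy $\varepsilon$ under random errors, then
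$$\varepsilon\ge c\exp\big(-b\sqrt{U\log U}\big).$$
The weights and the number of linear nodes are unrestricted.

**Proof** Choose a segment in $I$ such that $f(t)=u(x_0+tv)$ satisfies $|f''|\ge c_0>0$ on $[-1,1]$. Add a first $\varphi$-node with argument $0$, set $t(z)=(z_1-\varphi(0))/\eta$, and feed $x_0+t(z)v$ into the network. We obtain a system with one more node, whose number of nodes we again call $U$. The variable $t(z)$ is uniform on $[-1,1]$.

Call $z\in R$ *good* if $|\ell_0(z)-f(t(z))|\le\varepsilon$. This event has probability at least $3/4$.

In each chart $c$, let $g_c$ be the largest modulus of a linear coefficient of the affine function $t$. Apply Lemma 3.2 to two copies of the system, with $\zeta=\tau^4$ and with $v_c$ equal to $\pm\zeta$ times a coordinate vector for which $g_c$ is attained. This gives two maps $T_\pm$.

The set of $z\in\bigcup R_c$ for which $z$, $T_+z$ and $T_-z$ are all good has probability at least $7/8-3/4=1/8$. Such a point $z\in R_c$ is the midpoint of $T_+z$ and $T_-z$. The second difference of $\ell_0$ at these three points vanishes, whereas that of $f\circ t$ has modulus at least $c_0(\zeta g_c)^2$. Hence $g_c\le2\sqrt{\varepsilon/c_0}/\zeta$.

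On the cell of $c$, the function $t$ ranges over an interval of length at most $2Ug_c$. There are at most $(U+1)^r$ charts of level less than $r$. Since $t$ is uniform on $[-1,1]$,
$$\tfrac18\le(U+1)^r\cdot2U\sqrt{\varepsilon/c_0}\,/\zeta\le2\tau^{-5}\sqrt{\varepsilon/c_0}.$$
The assertion follows from (3.1). □

Next, we couple different networks and count the similarity classes.

**Theorem 3.4** Let $\eta\in(0,1]$, $N\ge2$, $\varepsilon\in(0,1)$, and let $X\subset I$ have $m$ points. Consider all functions $X\to[-1,1]$ that networks of size at most $N$ express with accuracy $\varepsilon$ under random errors. They can be covered by at most
$$\exp\Big(CN\big(\sqrt{N\log N}+\log(m/\varepsilon)\big)\Big)\tag{3.6}$$
sets of diameter at most $6\varepsilon$ in the maximum norm, where $C=C(\eta,K,d)$.

**Proof** There are at most $\exp(CN\log N)$ choices of the graph, the node types and the positions of the nonzero biases. Fix one, with parameter vector $\theta\in\mathbb R^N$. Take $U=N$ and $\zeta=\tau^4/\lceil1/\varepsilon\rceil$. Call two parameter vectors equivalent if their systems are $\zeta$-similar at every $x\in X$.

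**Step 1.** Let equivalent parameters express $f$ and $f'$, and fix $x\in X$. Apply Lemma 3.2 with $v_c=0$. Since $1/8+1/4+1/4<1$, some $z$ satisfies both $|\ell_0(z)-f(x)|\le\varepsilon$ and $|\ell'_0(Tz)-f'(x)|\le\varepsilon$. By (3.3),
$$|\arctan f(x)-\arctan f'(x)|\le3\varepsilon.$$
As both values lie in $[-1,1]$, we get $|f(x)-f'(x)|\le6\varepsilon$.

**Step 2.** We count the equivalence classes. At the root, the coefficients $a_{kl}$ are polynomials in $\theta$ of degree at most $N$. By (3.4), a step through $\ell_i$ with pivot $j$ changes them by
$$a_{kj}\mapsto\tau a_{kj},\qquad a_{kl}\mapsto a_{kl}-a_{kj}a_{il}/a_{ij}\quad(l\ne j).$$
If $a_{kl}=P_{kl}/P$ with polynomials of degree at most $\Delta$, the new coefficients have such a representation with denominator $PP_{ij}$ and degree at most $2\Delta$.

Thus each of the at most $(N+1)^{2r}$ sequences of fewer than $r$ pairs $(i,j)$ comes with fixed polynomials of degree at most $2^rN$. Whenever the sequence occurs in the tree of $\theta$, these represent the coefficients, with nonzero denominator. Clearing denominators in (3.2), we find that the class of $\theta$ is determined by the signs of
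$$M\le Cm(N+1)^{2r+3}\zeta^{-2}$$
polynomials of degree at most $2^rN$, the denominators included.

By Warren's theorem [20], in the version that allows zero signs [7], $M$ polynomials of degree at most $\Delta$ in $N$ real variables have at most $(8e\Delta M)^N$ sign vectors. Together with (3.1), this gives (3.6). □

We can now show that the exponent in Theorem 3.1 is optimal.

**Theorem 3.5** Let $\eta\in(0,1]$, $\delta\ge1$ and $C_0,A>0$. With $\gamma$ as in (1.1), there are $u\in\mathcal G^\delta(C_0,A)$ and $b>0$ such that
$$E_N^{\rm ran}(u)\ge\exp\big(-b(N\log N)^\gamma\big)\qquad\text{for all sufficiently large }N.$$
If $\delta=1$ and $\rho\in(1,\infty)^d$ is given, then $u$ can be chosen holomorphic and bounded by one on $\mathcal E_\rho$.

**Proof** **Step 1.** For independent $\omega_\nu$, uniform on $[-1,1]$, set
$$u(x)=c_0\sum_{\nu\in\mathbb N^d}\omega_\nu\prod_{j=1}^d\exp(-\kappa\nu_j^{1/\delta})\cos(\pi\nu_jx_j).\tag{3.7}$$
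For $l\in\mathbb N$ and $k\in\mathbb N_0$ we have $l^k\exp(-\kappa l^{1/\delta}/2)\le(k!\,(2\delta/\kappa)^k)^\delta$. So for $\kappa$ large and then $c_0$ small, every function (3.7) lies in $\mathcal G^\delta(C_0,A)$ and is bounded by one. If $\delta=1$, we also take $\kappa>\pi\max_j\rho_j$. Then the series converges uniformly on $\mathcal E_\rho$ and, for small $c_0$, is bounded by one there.

Almost surely, $u$ is non-affine. If $d\delta\le2$, then $\gamma=1/2$ and Theorem 3.3 finishes the proof.

**Step 2.** Let $d\delta>2$, and put $\varepsilon=e^{-n}$ with $n=b(N^3\log N)^{\gamma/3}$. Apply Theorem 3.4 to a grid of mesh $\varepsilon$. The functions (3.7) are uniformly Lipschitz. Hence those with $E_N^{\rm ran}(u)<\varepsilon$ are covered by at most $\exp(CN(\sqrt{N\log N}+n))$ balls of radius $C\varepsilon$ in $L^\infty(I)$.

Within one ball, each cosine coefficient is determined up to $C\varepsilon$. If all $\nu_j\le(n/(2d\kappa))^\delta$, the amplitude multiplying $\omega_\nu$ in (3.7) is at least $c_0\sqrt\varepsilon$. So $\omega_\nu$ is confined to an interval of length $C\sqrt\varepsilon$. For large $n$ there are at least $cn^{d\delta}$ such indices, and each ball has probability at most $\exp(-cn^{d\delta+1})$.

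Now $n^{d\delta+1}=b^{d\delta+1}N\sqrt{N\log N}$. Also $n^{d\delta}\ge b^{d\delta}N$ for $N\ge3$, because $d\delta>2$. For large $b$, the union of the balls therefore has probability at most $e^{-N}$. By the Borel–Cantelli lemma, almost every $u$ satisfies $E_N^{\rm ran}(u)\ge e^{-n}$ for all large $N$. Finally, $n\le b(N\log N)^\gamma$. □

**Remark 3.6** (Multiplication) With exact activations, the product on $[-1,1]^2$ is expressed to accuracy $\varepsilon$ at size $O(1)$ for tanh and $O(\log(1/\varepsilon))$ for the ReLU [16, 21]. The ReLU NN of [21] has bounded width, bounded weights and depth $O(\log(1/\varepsilon))$, so its cost is $O(\log(1/\varepsilon))$. By Proposition 2.3 and Theorem 3.3, for $\eta\le\eta_0$ and small $\varepsilon$ the least size in either error model lies between
$$c\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{and}\qquad C\log^2(1/\varepsilon).$$

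## 4 Conclusion

### 4.1 Main Results

Let $\varphi$ satisfy Assumption 2.1 and let $0<\eta\le\eta_0(\varphi)$. With $E_N$ denoting either error, Theorems 3.1 and 3.5 give
$$\sup_{u\in\mathcal G^\delta(C_0,A)}E_N(u)=\exp\big(-N^{\gamma(d,\delta)+o(1)}\big).$$
The same holds with $\delta=1$ for the maps that are holomorphic and bounded by one on $\mathcal E_\rho$.

The two terms in (1.1) have different origins. The value $1/2$ limits every non-affine smooth function. The value $3/(2d\delta+2)$ arises from comparing the capacity $N^{3/2}$ with the metric entropy $\log^{d\delta+1}(1/\varepsilon)$ of the class. We have not determined the exact powers of the logarithms.

### 4.2 Related Results

Our constructions adapt several known devices. Proposition 2.2 applies the principle of negative feedback, in the spirit of [4]. Huybrechs [9] computes monomials in ReLU NNs by repeated folding. The decreasing degrees in Lemma 2.5 follow the bit-burst method [3].

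Proposition 2.6 combines the Paterson–Stockmeyer splitting [17] with Kronecker substitution and bit extraction [2, 22]. The use of medians comes from [13, 19].

For the lower bounds, the counting of sign vectors follows [7], and the exchange of coordinates resembles the construction of barycentric spanners [1]. The usual count branches at each of the $U$ nodes. Lemma 3.2 replaces this by only $O(\sqrt{U/\log U})$ pivot choices.

### 4.3 Applications and Generalizations

#### 4.3.1 Imprecisely Known Activations

The lower bounds also apply when there is no noise but the activation is only known approximately. Suppose one choice of weights has uniform error at most $\varepsilon$ for every exact activation $\varphi+\psi$ with $\psi\in C_c^\infty(\mathbb R)$ and $|\psi|\le\eta$.

Whenever two $\varphi$-nodes have the same argument as an affine function of $(x,z)$, replace the later one by a linear copy of the earlier one, and repeat. This preserves all these realizations and at most doubles the size.

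The map $(x,\xi)\mapsto(x,z)$ is a homeomorphism, so the arguments are now pairwise distinct for a dense set of $(x,\xi)$. For each such pair, a single $\psi$ produces the errors $\xi$. By continuity, the new network has accuracy $\varepsilon$ under worst-case errors. Hence Theorems 3.3 and 3.5 limit every construction that is valid in a fixed uniform neighborhood of $\varphi$.

#### 4.3.2 Depth

The logarithmic depth in [16, Theorem 3.10] is also lost under worst-case errors. Consider a layered network of depth $L$ and accuracy $\varepsilon$. Let $\ell^{(q)}$ be its output, as an affine function of $(x,z)$, with the terms from $\varphi$-nodes beyond layer $q$ deleted.

Suppose $|\ell^{(q)}-u|\le e$ in all states. Varying the errors in layer $q$ shows that the coefficients of that layer have $\ell^1$-norm at most $e/\eta$. So $|\ell^{(q-1)}-u|\le(1+2/\eta)e$ in all states. Since $\ell^{(0)}$ is affine in $x$, every non-affine continuous $u$ requires $L\ge c\log(1/\varepsilon)-C$, at any width.

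#### 4.3.3 Shattering and Finite Smoothness

**Proposition 4.1** Let $\eta\le\eta_0$. In either error model, the following hold for large $N$.

(i) The largest size of a set $X\subset I$ on which networks of size at most $N$ express all functions $X\to\{-1,1\}$ with accuracy $1/4$ lies between $cN^{3/2}/\log^3N$ and $CN^{3/2}\sqrt{\log N}$.

(ii) For $k\in\mathbb N$, the supremum of $E_N(u)$ over the unit ball of $W^{k,\infty}(I)$ equals $N^{-3k/(2d)}$ up to powers of $\log N$.

The proof is in Appendix A. For comparison, the rate for exact ReLU NNs is $N^{-2k/d}$ up to logarithms [22].

## A Proof of Proposition 4.1

**Proof** **Step 1.** Distinct sign patterns have distance $2>6/4$. So if $m$ points are shattered, Theorem 3.4 gives
$$m\le CN\big(\sqrt{N\log N}+\log m\big),\qquad\text{and hence}\qquad m\le CN^{3/2}\sqrt{\log N}.\tag{A.1}$$

Conversely, take $J\in3\mathbb N$ and the $2^J$ points $(t,\dots,t)$, where $t$ runs through the midpoints of the dyadic intervals of length $2^{1-J}$. These points are admissible and are distinguished by $s_1(t),\dots,s_J(t)$. Expand a sign pattern in products of these signs, and divide the signs into three equal groups. After multiplication by $2^J$, this has the form (2.2) with $p=q=1$, $G=2^{J/3}$ and $w=O(J)$. Propositions 2.6 and 2.3 give size $O(2^{2J/3}J^2)$, which proves (i).

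**Step 2.** For the upper bound in (ii), apply Proposition 2.7 to local Taylor polynomials of degree $k-1$, with $L$ large and $kL\le n<8kL$. The accuracy is $O(2^{-kL})$ and the size is $O(2^{2dL/3}L^{2(d+4)/3})$.

For the lower bound, sums of disjoint smooth bumps in the unit ball take all patterns of values $\pm cm^{-k/d}$ on $m$ grid points. If all of them are expressed with accuracy $cm^{-k/d}/4$, then Theorem 3.4 again gives (A.1). Taking $m$ just above that bound proves (ii). □
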